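\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\tr}{\mathrm{tr}}

\title{Support Recovery in Mixtures of Many Linear Classifiers\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of linear classifiers model a population whose groups follow different decision rules. We study how to recover the supports of $\ell$ sparse classifiers in $\R^n$ from Gaussian covariates and noisy binary labels. The known guarantee, due to Mazumdar and Pal, assumes that all parameters have one sign and needs a number of samples exponential in the sparsity. In the same setting we recover all supports, with multiplicities, from $\poly(R/\delta)\,\ell^{O(1+\sigma/\delta)}\log n$ samples, in time $n$ times a bound of the same form. Here $R$ bounds the norms, $\delta$ bounds the nonzero entries from below, and $\sigma$ is the noise level. The components need not be separated. The same bound holds for mixtures of sparse linear regressions with arbitrary signs, and in both models the exponent must grow linearly with $\sigma/\delta$. We then drop the sign assumption. At any constant noise level, supports and decision hyperplanes can be learned in polynomial time if the classifiers agree, with inverse polynomial margin, on a single unknown point. Without agreement, distinct supports are still determined by polynomially many samples, but statistical query algorithms need complexity $n^{\Omega(\log\ell)}$.
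\end{abstract}

\section{Introduction}

Labeled data are often collected from several subpopulations, with no record of which one produced each label. Mixtures of linear classifiers (MLC) and mixtures of linear regressions (MLR) are the basic models of this situation. In high dimension each component typically depends on few features, and the first thing one wants to know is which features belong to which component. This is the support recovery problem.

Mazumdar and Pal \cite{MP} studied the problem for i.i.d.\ Gaussian covariates and showed that the number of samples can be logarithmic in the dimension. For classifiers, their algorithm waits for samples in which chosen covariates are very large. This takes exponentially long in the sparsity, and it works only if all parameters have the same sign. Two questions remain. Can the cost be polynomial in the sparsity and in the number of components at once? And is the sign assumption needed?

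We answer the first question affirmatively, with the optimal dependence on the noise. For the second, we show that what matters is the absence of cancellation between components. A much weaker condition than the sign assumption suffices for efficient recovery. When the supports are distinct, such a condition is needed only for computational reasons.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. For a vector $v$, $\supp(v)$ is its support, $v_{\ca C}$ is its restriction to $\ca C$, and $\bar v=v/\|v\|$. The Euclidean norm of a vector or tensor is $\|\cdot\|$. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The functions $\sign$ and $\sgn$ both return the sign of a number, with $\sign(0)=1$ and $\sgn(0)=0$. The monic Hermite polynomials are $\mathrm{He}_p$. Running times count real arithmetic operations and Gaussian draws, and a singular value decomposition has polynomial cost. The failure probability is $\gamma\in(0,1/2)$.

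\subsection{Formal Problem Statements}

Let $\ell\ge2$. Let $\ca V$ be a multi-set of at most $\ell$ vectors in $\R^n$, with unknown weights $w_v\ge1/\ell$ that sum to one. The mixture is \emph{uniform} if it has exactly $\ell$ vectors, each of weight $1/\ell$. This is the model of \cite{MP}. To generate a sample, draw $x\sim\ca N(0,I_n)$, noise $\nu\sim\ca N(0,\sigma^2)$, and $v\in\ca V$ with probability $w_v$, all independently. We observe $(x,y)$, where
\[
y=\sign(\langle v,x\rangle+\nu)\quad\text{(MLC)},\qquad\text{or}\qquad y=\langle v,x\rangle+\nu\quad\text{(MLR)}.
\]
The following assumption of \cite{MP} is in force throughout.

\begin{assumption}\label{as:size}
Every $v\in\ca V$ has $\|v\|\le R$, and each of its nonzero entries has magnitude at least $\delta$. The numbers $\ell$, $\sigma\ge0$ and $R\ge\delta>0$ are known.
\end{assumption}

The vectors are therefore $k$-sparse for some $k\le(R/\delta)^2$. If the nonzero entries have comparable sizes, one can take $R/\delta=O(\sqrt k)$. We attach to each $v$ the normalized vector $u$, and we define two parameters:
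\[
u=\frac{v}{\sqrt{\|v\|^2+\sigma^2}}\quad(u=0\text{ if }v=0),\qquad
\tau=\frac{\delta}{\sqrt{R^2+\sigma^2}},\qquad
N=\frac R\delta\,\ell^{1+\sigma/\delta}.
\]
Nonzero entries of $u$ have magnitude at least $\tau\ge1/N$. Sums $\sum_v$ range over the nonzero members of $\ca V$, with multiplicity. The union of the supports is $\ca U$, and $d=|\ca U|\le\ell/\tau^2$.

\begin{defn}[Exact Support Recovery \cite{MP}]
An algorithm achieves Exact Support Recovery if it outputs the multi-set $\{\supp(v):v\in\ca V\}$.
\end{defn}

\begin{defn}[Support and Direction Recovery]
A vector $z$ \emph{$\epsilon$-matches} $v\ne0$ if $\supp(z)=\supp(v)$ and $\min_\pm\|z\pm\bar v\|\le\epsilon/\|v\|$. An algorithm achieves Support and Direction Recovery with accuracy $\epsilon$ if it outputs a list in which every entry $\epsilon$-matches some $v\in\ca V$, and every nonzero $v\in\ca V$ is $\epsilon$-matched by some entry.
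\end{defn}

The second notion gives the exact set of nonempty supports, and hence also the maximal supports studied in \cite{MP}. It also gives every decision hyperplane approximately.

The classifiers $v$ and $-v$ together produce labels that are pure noise, so some condition on $\ca V$ is unavoidable in MLC. We introduce the following one.

\begin{assumption}[$(D,\kappa)$-consensus]\label{as:cons}
There is a polynomial $P$ with $P(u)\ge\kappa$ for all nonzero $v\in\ca V$, such that all monomials of $P$ have odd degree at most $D$ and its coefficient vector $a$ has $\|a\|\le1$. The numbers $D$ and $\kappa\in(0,1]$ are known, but $P$ is not.
\end{assumption}

For $D=1$ this says that all classifiers label some point $a$ positively, with margin $\kappa$. Call $\ca V$ \emph{sign-consistent} if no coordinate is positive in one vector and negative in another. This includes the sign assumption of \cite{MP}. The next lemma shows that consensus covers the conditions used in \cite{MP,GMP20,LM,SJA}.

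\begin{lemma}\label{lem:examples}
Assumption~\ref{as:cons} holds in each of the following cases.
\begin{enumerate}
\item $\ca V$ is sign-consistent. Here $D=1$ and $\kappa=\tau^2/\sqrt\ell$.
\item Each support has a coordinate that lies in no other support. Here $D=1$ and $\kappa=\tau/\sqrt\ell$.
\item The vectors $u$ are linearly independent, with least singular value $s$. Here $D=1$ and $\kappa=s/\sqrt\ell$.
\item The supports are distinct. Here $D=2\ell-1$ and $\kappa=\frac12(\tau^4/4\ell)^\ell$.
\end{enumerate}
\end{lemma}

\subsection{Discussion on Our Results and Other Related Works}

\paragraph{Mixtures of Linear Classifiers.}
The bound of \cite{MP} is $\exp(\Theta(\tau^{-2}\log^2\ell))\log n$ samples, where $\tau^{-2}\ge k$. Theorem~\ref{thm:mlc} replaces it by $N^{O(1)}\log n$, which is polynomial in $R/\delta$ and $\ell$ whenever $\sigma=O(\delta)$. Theorem~\ref{thm:lower} shows that the exponent $\sigma/\delta$ in $N$ is necessary. Theorem~\ref{thm:cons} handles arbitrary signs and unknown weights under consensus, and it also recovers the hyperplanes. Theorem~\ref{thm:gap} describes what happens without consensus of low degree.

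Other work on this model recovers the span of the vectors \cite{SIM}, requires linear independence \cite{SJA}, or takes time exponential in either the number of components or a separation parameter \cite{CDV}. Separation alone does not admit polynomial statistical query algorithms \cite{DKS}. To our knowledge, no polynomial-time algorithm was known for a growing number of linearly dependent classifiers, even nonnegative ones. The support recovery schemes of \cite{GMP20,GMP21,LM} choose and repeat the covariates, which is impossible here.

\paragraph{Mixtures of Linear Regressions.}
The exact recovery bounds of \cite{MP} contain a factor $k^{\Omega(\log\ell)}$ or are exponential in $\ell^2$. Parameter estimation for separated components was done in subexponential time in \cite{CLS} and in quasi-polynomial time in \cite{DK20}. Recently Cao, Qi and Wang \cite{CQW}, improving on \cite{DK25}, learned the law of $(x,y)$ in polynomial time. They recover the vectors exactly when $\sigma=0$, and otherwise locate them to within a polynomial multiple of $\sigma$. Theorem~\ref{thm:mlr} recovers supports and multiplicities even when entries are smaller than the noise. It has the optimal exponent and reads one bit of each response.

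\paragraph{Main Technical Contribution.}
We build a compressed description of moment tensors whose order is polynomially large. The idea of raising the order one step at a time while keeping $\ell$ dimensions is due to Liu and Li \cite{LL} and Diakonikolas and Kane \cite{DK25}. That the losses add up, so that polynomial orders can be reached, is shown in \cite{CQW}. These works, and those on positive ReLU networks \cite{DDWZ,Zh}, use even moments, which are positive semidefinite. Binary labels reveal only odd moments. We show that the mere existence of the polynomial $P$ replaces positivity. We estimate the moments by a short discrete form of It\^o's representation of Hermite polynomials as iterated integrals \cite{Ito}.

The main new step is decoding in the presence of noise. In a moment of order $p$, noise damps a component by $\|u\|^p$, which is unknown and differs across components. For Theorem~\ref{thm:mlc} we sum over all orders so that the unknown norms cancel exactly. This yields subset statistics of the type used in \cite{GMP21,MP}, but for subsets of \emph{every} size at the same polynomial cost. For Theorem~\ref{thm:cons} we first filter the components by norm. We then isolate a cluster by random contractions, as in \cite{BKS,DDWZ,Zh}, and check candidates by a power test similar to that of \cite{DDWZ}. A symmetry argument extracts the direction of the cluster without knowing $P$ and without losing a factor $1/\kappa$ in accuracy.

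We do not optimize the polynomials, and their degrees are large. We do not know whether the noise exponent in Theorem~\ref{thm:cons} is optimal.

\paragraph{Organization.}
Section~\ref{sec:prelim} constructs the compressed moments. Section~\ref{sec:exact} treats Exact Support Recovery, and Section~\ref{sec:signs} treats arbitrary signs. Appendix~\ref{app:main} proves the results of these two sections. Appendix~\ref{app:prelim} proves Lemma~\ref{lem:examples} and the lemmas of Section~\ref{sec:prelim}. Appendix~\ref{app:facts} lists the standard facts we use.

\section{Preliminaries}\label{sec:prelim}

All samples in this section come from the MLC model. A \emph{train} of order $p$ is a tensor $T$ given by
\[
\langle T,z_1\otimes\dots\otimes z_p\rangle=A_p(z_p)\cdots A_1(z_1),
\]
where each $A_i$ is a matrix-valued linear map and the product is a scalar. Its \emph{width} is the largest dimension of these matrices. A tensor product of trains is again a train, and the width does not grow.

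\begin{lemma}\label{lem:train}
Let $\ca I\subseteq[n]$, and let $T$ be a train of odd order $p$ over $\R^{\ca I}$ with $\|T\|\le1$. With probability $1-\gamma$, we can estimate $\sum_vw_v\langle T,u_{\ca I}^{\otimes p}\rangle$ to within $\eta$ from $O(p^2\eta^{-2}\log\gamma^{-1})$ samples. The time per sample is polynomial in $p$, $|\ca I|$ and the width.
\end{lemma}

\begin{lemma}\label{lem:union}
Under Assumption~\ref{as:cons}, we can find $\ca U$ with probability $1-\gamma$ from $\poly((\ell/\tau)^D/\kappa)\log(n/\gamma)$ samples, in time $n^{D+1}$ times a bound of the same form.
\end{lemma}

Once $\ca U$ is known we discard the other coordinates and identify $\ca U$ with $[d]$. Let $\ca M$ be the set of monomials of odd degree at most $D$ in these variables, so $|\ca M|\le(d+1)^D$. We may assume that $P=\sum_{\mu\in\ca M}a_\mu\mu$. Define the $d^q\times d^q$ matrices
\[
\rho_{\mu,q}=\sum_vw_v\,\mu(u)\,(uu^T)^{\otimes q},
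\]
and write $\rho_{i,q}$ when $\mu(u)=u_i$.

\begin{defn}[Sketch]
An $(L,\eta)$-\emph{sketch} consists of matrices $U_1,\dots,U_L$, each with at most $\ell$ columns, which are orthonormal, and matrices $Z_{\mu,q}$. With $\Phi_0=1$ and $\Phi_q=U_q^T(\Phi_{q-1}\otimes I_d)$, we require that $\widehat\rho_{\mu,q}=\Phi_q^TZ_{\mu,q}\Phi_q$ satisfies
\[
\|\widehat\rho_{\mu,q}-\rho_{\mu,q}\|_*\le\eta\qquad\text{for all }\mu\in\ca M\text{ and }0\le q\le L.
\]
\end{defn}

\begin{algorithm}[htbp]
\caption{\textsc{Sketch}$(L,\eta)$}\label{alg:sketch}
\begin{algorithmic}[1]
\STATE Set $\eta_0=\kappa\eta^2/(32L\ell)$. Let $Z_{\mu,0}$ estimate $\rho_{\mu,0}$ to within $\eta$.
\FOR{$q=1,\dots,L$}
\STATE Write $H_\mu=(\Phi_{q-1}\otimes I)\rho_{\mu,q}(\Phi_{q-1}\otimes I)^T$, and place these side by side in $H=[H_\mu]_{\mu\in\ca M}$.
\STATE From fresh samples, compute $\widehat H$ with $\|\widehat H-H\|_F\le\eta_0$ by Lemma~\ref{lem:train}.
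\STATE Let $U_q$ hold the top $\ell$ left singular vectors of $\widehat H$, or all of them if there are fewer. Set $Z_{\mu,q}=U_q^T\widehat H_\mu U_q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sketch}
Under Assumption~\ref{as:cons}, for $\eta\le1$, Algorithm~\ref{alg:sketch} returns an $(L,\eta)$-sketch with probability $1-\gamma$. It uses $\poly((d+1)^D,\ell,L,1/\kappa,1/\eta)\log\gamma^{-1}$ samples and time.
\end{lemma}

The large matrices are never written down. The recursion
\begin{equation}\label{eq:rec}
X_0=1,\qquad X_j=U_j^T(X_{j-1}\otimes B_j)U_j
\end{equation}
gives $X_q=\Phi_q(B_1\otimes\dots\otimes B_q)\Phi_q^T$. Hence $\tr(\widehat\rho_{\mu,q}(B_1\otimes\dots\otimes B_q))=\tr(Z_{\mu,q}X_q)$ can be computed in polynomial time for any complex $d\times d$ matrices $B_j$. Also, tracing out the last tensor factor of $\Phi_q^TZ\Phi_q$ gives $\Phi_{q-1}^TZ'\Phi_{q-1}$, where $Z'$ is the corresponding partial trace of $U_qZU_q^T$. Partial traces do not increase the trace norm.

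\section{Exact Support Recovery}\label{sec:exact}

All mixtures in this section are uniform. Detailed proofs are in Appendices~\ref{app:exact} and~\ref{app:lower}.

\subsection{Mixtures of Linear Classifiers}

For a coordinate $i$ and a set of coordinates $\ca C$, define the signed count
\[
\cnt(i,\ca C)=\sum_{v:\,v_{\ca C}=0}\sgn(v_i).
\]
Our main lemma expresses this integer through the matrices $\rho_{i,q}$. It needs no assumption on signs, and it holds when the matrices are formed over any set of coordinates containing $\ca U$.

\begin{lemma}\label{lem:count}
There are $L,W\le N^{O(1)}$ with the following property. Given $i$ and $\ca C$, and without knowing $\ca V$, we can efficiently list $N^{O(1)}$ triples $(c_t,q_t,B_t)$ such that
\[
\Big|\cnt(i,\ca C)-\sum_tc_t\,\tr(\rho_{i,q_t}B_t)\Big|\le\frac14 .
\]
Here $\sum_t|c_t|\le W$, $q_t\le L$, and $B_t$ is a tensor product of $q_t$ complex diagonal matrices of operator norm at most one.
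\end{lemma}

The idea of the proof is as follows. The traces give averages of $u_i$ times products of quadratic forms in $u$. A geometric series of such products removes the unknown norm of $v$:
\[
\sum_{q\ge0}\|u_{\ca C}\|^2\big(\|u\|^2-\|u_{\ca C}\|^2\big)^q=\frac{\|v_{\ca C}\|^2}{\|v_{\ca C}\|^2+\sigma^2}.
\]
The right side is either zero or at least $\delta^2/(\delta^2+\sigma^2)$. This gap depends on neither $k$ nor $|\ca C|$, so a polynomial of degree $O((1+\sigma/\delta)\log\ell)$ detects it. Every power of the right side also has a series with bounded coefficients. The cost is therefore exponential only in this degree, although the moments involved have polynomial order.

\begin{algorithm}[htbp]
\caption{\textsc{Recover the supports containing coordinate $i$}}\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE An $(L,1/(8W))$-sketch, and a coordinate $i$ whose nonzero values all have one sign.
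\STATE Evaluate each count below by using $\widehat\rho$ in Lemma~\ref{lem:count} and rounding. Set $\ca F_0=\{\emptyset\}$.
\FOR{$t=1,\dots,d$}
\STATE Set $\ca G=\ca F_{t-1}\cup\{\ca A\cup\{t\}:\ca A\in\ca F_{t-1}\}$.
\STATE For $\ca A\in\ca G$ in order of increasing size, set
$\occ_t(\ca A)=|\cnt(i,[t]\setminus\ca A)|-\sum_{\ca A'\in\ca G,\,\ca A'\subsetneq\ca A}\occ_t(\ca A')$.
\STATE Set $\ca F_t=\{\ca A\in\ca G:\occ_t(\ca A)>0\}$.
\ENDFOR
\STATE Return $\occ_d(\ca A)$ copies of each $\ca A\in\ca F_d$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:exact} turns the counts into supports by the extend-and-prune method of population recovery \cite{DRWY}. This gives our first theorem.

\begin{thm}\label{thm:mlc}
For sign-consistent uniform mixtures of linear classifiers, Exact Support Recovery can be achieved with probability $1-\gamma$ from $N^{O(1)}\log(n/\gamma)$ samples in time $nN^{O(1)}\log(n/\gamma)$, where $N=(R/\delta)\,\ell^{1+\sigma/\delta}$.
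\end{thm}

For example, for $k$-sparse binary vectors and constant noise, the number of samples drops from $\exp(\Theta(k\log^2\ell))\log n$ to $\poly(k,\ell)\log n$.

\subsection{Mixtures of Linear Regressions}

Given an MLR sample, draw $x_0\sim\ca N(0,1)$ and keep only the bit $\sign(y+\delta x_0)$. The result is an MLC sample for the vectors $(\delta,v)$. All of them are positive in coordinate $0$, so they have a consensus whatever the signs of $v$ are.

\begin{thm}\label{thm:mlr}
The conclusion of Theorem~\ref{thm:mlc} holds for all uniform mixtures of linear regressions that satisfy Assumption~\ref{as:size}.
\end{thm}

\subsection{Optimality of the Exponent}

\begin{thm}\label{thm:lower}
Let $\ell$ be sufficiently large, $6\le\sigma/\delta\le\ell^{1/20}$ and $R=\sigma/2$. Exact Support Recovery with probability $2/3$ requires $\ell^{\Omega(\sigma/\delta)}=N^{\Omega(1)}$ samples, even for $n=1$. This holds both for uniform MLC with nonnegative parameters and for uniform MLR.
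\end{thm}

In the proof we slide one parameter down to zero. We move the others slightly, so that $\Omega((\sigma/\delta)\log\ell)$ moments stay fixed and the weights stay uniform.

\section{Support Recovery with Arbitrary Signs}\label{sec:signs}

Detailed proofs for this section are in Appendices~\ref{app:cons} and~\ref{app:gap}.

\subsection{Classifiers with a Consensus}

We now allow arbitrary signs and unknown weights. Fix $0<\epsilon\le\delta$ and set
\[
A=1+\frac{2\sigma^2}{\epsilon^2},\qquad \Lambda=\frac1\kappa\Big(\frac{\ell R}{\epsilon\tau}\Big)^{2D}.
\]
Then
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\big\{4,\ (d+1)^D,\ \ell/\kappa,\ A,\ \lceil R^2/\epsilon^2\rceil\big\}.
\end{equation}
Choose a positive integer $K=O(\log\Lambda)$ such that $M=\lceil2^{16}AK\rceil$ satisfies $2^K\ge(M\Lambda)^4$.

Long vectors must be located to a finer angle than short ones, so we separate the components by norm. Call a pair of integers $(s,r)$ \emph{admissible} if $1\le s\le\lceil R^2/\epsilon^2\rceil$, $0\le r\le3M/4$, and $r\ge M/8$ whenever $s\ge2$. For such a pair put $b=\lfloor sr/(2K)\rfloor$, $q=Kb$, and
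\[
t_v=\frac{\|u\|^2}{1+\epsilon^2/R^2},\qquad
\pi_v=\binom Mr t_v^{sr}(1-t_v^s)^{M-r},\qquad
F_{\mu,j}=\sum_vw_v\,\mu(u)\,\pi_v\,(\bar v\bar v^T)^{\otimes j}.
\]
Expanding gives $\pi_v=\sum_{p=sr}^{sM}f_p\|u\|^{2p}$, with known coefficients satisfying $\sum_p|f_p|\le4^M$. So for $j\le sr$, the matrix $F_{\mu,j}$ is the sum over $p$ of $f_p$ times the partial trace of $\rho_{\mu,p}$ over its last $p-j$ factors. Take a sketch with $L=M\lceil R^2/\epsilon^2\rceil$ and $\eta=4^{-M}e^{-12K}$. The same formula applied to $\widehat\rho$ gives $\widehat F_{\mu,j}$, of the form $\Phi_j^TZ\Phi_j$, with
\begin{equation}\label{eq:Ferr}
\|\widehat F_{\mu,j}-F_{\mu,j}\|_*\le e^{-12K}\qquad(j\le sr).
\end{equation}

\begin{lemma}\label{lem:filter}
\emph{(i)} Every nonzero $v\in\ca V$ has $\pi_v\ge1/(2M)$ for some admissible pair.
\emph{(ii)} If $v\ne0$ and $\pi_v\ge e^{-12K}$ for an admissible pair, then $b\ge256\|v\|^2/\epsilon^2$.
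\end{lemma}

Algorithm~\ref{alg:cons} locates the components that pass the filter to within an angle $O(1/\sqrt b)$. By part (ii), this is the accuracy that those components need.

\begin{algorithm}[htbp]
\caption{\textsc{Support and Direction Recovery}}\label{alg:cons}
\begin{algorithmic}[1]
\STATE Find $\ca U$ and compute the sketch described above.
\FOR{each admissible pair with $b\ge256$, repeated $\lceil2\cdot25^K\ln(3\ell/\gamma)\rceil$ times}
\STATE Let $G=G_1\otimes\dots\otimes G_K$, with independent standard Gaussians $G_i\in(\R^d)^{\otimes b}$.
\STATE View $\widehat Y_\mu=(G\otimes I)^T\widehat F_{\mu,2q}(G\otimes I)$ as a tensor of order $2q$. Arrange all $\widehat Y_\mu$ in one matrix $\widehat Y$ whose $d$ rows correspond to the first tensor index.
\STATE Let $z$ be a top left singular vector of $\widehat Y$.
\STATE If the vector $(\langle z^{\otimes q},\widehat F_{\mu,q}z^{\otimes q}\rangle)_{\mu\in\ca M}$ has norm at least $e^{-10K}$, set to zero all entries of $z$ of magnitude at most $5/\sqrt b$, and output the result.
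\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cons}
For a mixture of linear classifiers with $(D,\kappa)$-consensus and $0<\epsilon\le\delta$, Algorithm~\ref{alg:cons} achieves Support and Direction Recovery with accuracy $\epsilon$, with probability $1-\gamma$. It uses
\[
\big((\ell R/(\epsilon\tau))^{D}/\kappa\big)^{O(1+\sigma^2/\epsilon^2)}\log(n/\gamma)
\]
samples, and time $n^{D+1}$ times a bound of the same form.
\end{thm}

Take $\epsilon=\delta$ and $\sigma=O(\delta)$. For constant $D$, the cost is polynomial in $n$, $\ell$, $R/\delta$ and $1/\kappa$. By Lemma~\ref{lem:examples}, it is also polynomial for any fixed number of classifiers with distinct supports and arbitrary signs.

\begin{rmk}[Dense vectors]
The proof uses the lower bound on the entries only to find $\ca U$, to threshold $z$, and to ensure $\|v\|\ge\epsilon$. Otherwise it needs only \eqref{eq:Lambda}. For dense unit vectors with $\sigma=0$, take $\ca U=[n]$ and omit the thresholding. The algorithm then recovers the set of normals up to sign, to Hausdorff distance $\epsilon$, in time $\poly(n^D,\ell,1/\kappa,1/\epsilon)$ and with no separation.
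\end{rmk}

\subsection{Classifiers without a Consensus of Low Degree}

A statistical query of tolerance $\xi$ returns $\E\psi(x,y)$ to within $\xi$, for a chosen function with $|\psi|\le1$.

\begin{thm}\label{thm:gap}
Consider uniform mixtures of linear classifiers with distinct supports and arbitrary signs.
\begin{enumerate}
\item If running time is ignored, $N^{O(1)}\log(n/\gamma)$ samples suffice for Exact Support Recovery with probability $1-\gamma$.
\item Let $r$ be odd, $\ell=2^r$ and $n\ge2r$. Exact Support Recovery with probability $2/3$ needs at least $\xi^2\big(\frac23\binom{\lfloor n/2\rfloor}{r}-1\big)$ statistical queries of tolerance $\xi$. This holds even for $r$-sparse vectors with entries in $\{0,\pm1\}$ that have $(r,(2r+2\sigma^2)^{-r/2})$-consensus.
\end{enumerate}
\end{thm}

In particular, for statistical query algorithms the exponent of $n$ in Theorem~\ref{thm:cons} must grow linearly with $D$. The construction in part 2 adapts the parity-like networks of \cite{GGJKK}.

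\appendix

\section{Detailed Proofs}\label{app:main}

\subsection{Exact Support Recovery}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
With the convention $0/0=0$, put
\[
\beta=\frac{v_i}{\sqrt{v_i^2+\sigma^2}},\qquad
\theta_{\ca C}=\frac{\|v_{\ca C}\|^2}{\|v_{\ca C}\|^2+\sigma^2},\qquad
t_0=\frac{\delta}{\sqrt{\delta^2+\sigma^2}}.
\]
Both $|\beta|$ and $\sqrt{\theta_{\ca C}}$ lie in $\{0\}\cup[t_0,1]$. By Fact~\ref{fact:sign}, there is an odd polynomial $g$ of degree $h=O((1+\sigma/\delta)\log\ell)$ with $|g|\le1$ on $[-1,1]$ and $g\ge1-1/(24\ell)$ on $[t_0,1]$. Therefore
\begin{equation}\label{eq:approx}
\Big|g(\beta)\big(1-g(\sqrt{\theta_{\ca C}})^2\big)-\sgn(v_i)\,\mathbf 1[v_{\ca C}=0]\Big|\le\frac1{8\ell}.
\end{equation}
Since $g$ is odd and $\beta^2=\theta_{\{i\}}$, the first term is a linear combination of the products $\beta\,\theta_{\{i\}}^{j}\theta_{\ca C}^{j'}$ with $j,j'\le h$. By Fact~\ref{fact:sign}, the magnitudes of its coefficients sum to some $W_0\le2^{O(h)}\le N^{O(1)}$.

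We expand each of the three factors. Let $\alpha=\|u_{\ca C}\|^2$ and $\alpha'=\|u\|^2-\alpha$. If $\alpha>0$ then $\theta_{\ca C}=\alpha/(1-\alpha')$. Likewise, if $u_i\ne0$ then $\beta=u_i(1-\|u\|^2+u_i^2)^{-1/2}$. So for $j\ge1$,
\begin{equation}\label{eq:series}
\theta_{\ca C}^j=\sum_{q\ge j}\frac jq\binom qj\alpha^j\alpha'^{\,q-j},\qquad
\beta=u_i\sum_{q\ge0}\binom{2q}q4^{-q}\big(\|u\|^2-u_i^2\big)^q .
\end{equation}
These identities hold term by term, as $0=0$, when $\alpha=0$ or $u_i=0$ respectively. All partial sums have magnitude at most one.

Truncate both series at $q=L_0$. If $\alpha>0$, then $\alpha\ge\tau^2$ and $\alpha'\le1-\alpha$. Since $\frac jq\binom qj=\binom{q-1}{j-1}$, the first tail is at most a negative binomial tail, namely
\[
\Pr(\Bin(L_0,\alpha)<j)\le2^j(1-\alpha/2)^{L_0}\le2^he^{-\tau^2L_0/2}.
\]
If $u_i\neq0$, the second tail is at most $|u_i|\sum_{q>L_0}(1-u_i^2)^q\le\tau^{-1}e^{-\tau^2L_0}$. The error in a product of three truncated factors is at most the sum of their tails. Hence for some $L_0=O(\tau^{-2}(h+\log(\ell/\tau)))$, truncation changes the first term of \eqref{eq:approx} by at most $1/(8\ell)$.

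To remove the large binomial coefficients, average over roots of unity:
\[
\binom qj\alpha^j\alpha'^{\,q-j}=\frac1{q+1}\sum_{\omega^{q+1}=1}\omega^{-j}(\omega\alpha+\alpha')^q .
\]
Both $\omega\alpha+\alpha'$ and $\|u\|^2-u_i^2$ have the form $u^TBu$ with $B$ diagonal and $\|B\|_{\rm op}\le1$. Thus $\sgn(v_i)\mathbf 1[v_{\ca C}=0]$ is within $1/(4\ell)$ of a fixed linear combination of $N^{O(1)}$ terms $u_i\prod_{l\le q}u^TB_lu$ with $q\le3L_0$. The magnitudes of its coefficients sum to at most $W_0(L_0+1)^3$. Finally,
\[
\sum_vu_i\prod_{l\le q}u^TB_lu=\ell\,\tr\big(\rho_{i,q}(B_1\otimes\dots\otimes B_q)\big).
\]
Summing over $v$ proves the lemma with $L=3L_0$ and $W=\ell W_0(L_0+1)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlc}]
By sign-consistency, $|\sum_vw_vu_i|$ is at least $\tau/\ell$ for $i\in\ca U$ and is zero otherwise. Lemma~\ref{lem:train} with $\ca I=\{i\}$, and a union bound over $i$, find $\ca U$ within the stated bounds. By Lemmas~\ref{lem:examples} and~\ref{lem:sketch}, we then obtain an $(L,1/(8W))$-sketch at cost $N^{O(1)}\log\gamma^{-1}$. Allow each of the two steps failure probability $\gamma/2$.

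Replacing $\rho$ by $\widehat\rho$ in Lemma~\ref{lem:count} changes the sum by at most $1/8$. So rounding its real part gives $\cnt(i,\ca C)$, for all $i$ and $\ca C$ simultaneously.

Let $o_t(\ca A)$ be the number of $v\in\ca V$ with $v_i\ne0$ and $\supp(v)\cap[t]=\ca A$. Since coordinate $i$ has one sign,
\[
|\cnt(i,[t]\setminus\ca A)|=\sum_{\ca A'\subseteq\ca A}o_t(\ca A').
\]
Suppose $\ca F_{t-1}$ consists of the sets with $o_{t-1}>0$, which is true for $t=1$. Then $o_t$ vanishes outside $\ca G$, and $|\ca G|\le2\ell$. Induction on $|\ca A|$ gives $\occ_t=o_t$ on $\ca G$. Hence Algorithm~\ref{alg:exact} returns the supports containing $i$, with multiplicities, after at most $2\ell d$ counts.

Run it for every $i\in\ca U$, and keep from run $i$ the supports whose least element is $i$. This lists all nonempty supports. The remaining ones, up to a total of $\ell$, are empty.
\end{proof}

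\begin{proof}[Proof of Theorem~\ref{thm:mlr}]
The vectors $(\delta,v)$ satisfy Assumption~\ref{as:size} with $\sqrt2R$ in place of $R$. Define $u$ and $\tau$ for these vectors. The polynomial $P=u_0$ gives $(1,\tau)$-consensus. For $i\ge1$, the number $\sum_vw_vu_0u_i^2$ is at least $\tau^3/\ell$ if $i\in\ca U$ and is zero otherwise. So Lemma~\ref{lem:train} with $\ca I=\{0,i\}$ finds $\ca U$ within the stated bounds. Compute the sketch as before and run Algorithm~\ref{alg:exact} for the added coordinate. It has one sign and lies in every support.
\end{proof}

\subsection{Optimality of the Exponent}\label{app:lower}

\begin{lemma}\label{lem:slide}
Let $\iota\in\{0,1\}$, $0<t\le1/2$, and let $M,K$ be positive integers with $K>64M^4e^{3Mt}$. There are $x_1,\dots,x_M,x_1',\dots,x_M'\in[t,1]$ such that
\[
t^p+K\sum_ix_i^p=K\sum_ix_i'^{\,p}\qquad\text{for }p=2j+1+\iota,\quad 0\le j<M.
\]
\end{lemma}

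\begin{proof}
Let $\varphi(s)=(2s-1-t^2)/(1-t^2)$, which maps $[t^2,1]$ onto $[-1,1]$. Let $c_i=\cos\frac{(2i-1)\pi}{2M}$. Consider the box $\ca B$ of positive vectors $x$ with $|\varphi(x_i^2)-c_i|\le1/(8M^3)$ for all $i$. Since $1-|c_i|\ge1/(2M^2)$, we have $\ca B\subseteq[t,1]^M$.

For $x\in\ca B$ and a polynomial $g$ of degree less than $M$, Fact~\ref{fact:cheb} gives
\[
\|g\|_\infty\le2M\Big(\max_i|g(\varphi(x_i^2))|+\frac{\|g\|_\infty}{8M}\Big),
\qquad\text{so}\qquad
\|g\|_\infty\le3M\max_i|g(\varphi(x_i^2))|.
\]
In particular the nodes $x_i^2$ are distinct. Let $\ca L_i$ be their Lagrange basis polynomials. For $0\le s\le t$ we have $1\le|\varphi(s^2)|\le(1+t^2)/(1-t^2)$. By Fact~\ref{fact:cheb} again,
\[
|\ca L_i(s^2)|\le3M\Big(\frac{1+t}{1-t}\Big)^M\le3Me^{3Mt}.
\]
Start at $s=t$ with $\varphi(x_i^2)=c_i$, and decrease $s$ to $0$ along the differential equation
\[
\frac{dx_i}{ds}=-\frac1K\Big(\frac s{x_i}\Big)^{\iota}\ca L_i(s^2),
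\]
whose right side is smooth near $\ca B$. While $x\in\ca B$, each $\varphi(x_i^2)$ moves in total by at most $\frac{16}3\cdot t\cdot3Me^{3Mt}/K<1/(8M^3)$. So the solution stays in $\ca B$ and exists down to $s=0$. For $p=2j+1+\iota$ with $j<M$, Lagrange interpolation gives
\[
\frac d{ds}\Big(s^p+K\sum_ix_i^p\Big)=p\,s^\iota\Big(s^{2j}-\sum_ix_i^{2j}\ca L_i(s^2)\Big)=0 .
\]
Take $x$ and $x'$ to be the two endpoints of the solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=3\delta/\sigma$, $M=\lfloor\ln\ell/(6t)\rfloor$ and $K=\lfloor(\ell-2)/(2M)\rfloor$. Then $e^{3Mt}\le\sqrt\ell$ and $M\le\ell^{1/20}\ln\ell$, so Lemma~\ref{lem:slide} applies for large $\ell$. In each model we define two multi-sets and pad both to size $\ell$ with copies of $R$. Only the second multi-set contains zero, so their supports differ.

\emph{Classifiers.} Take $\iota=0$. The normalized values $u$ of $\ca V$ are $t/\sqrt5$ and $K$ copies of each $x_i/\sqrt5$. Those of $\ca V'$ are $0$ and $K$ copies of each $x_i'/\sqrt5$. The nonzero parameters $v=\sigma u/\sqrt{1-u^2}$ lie in $[\delta,R]$. Write $\sign=\sum_{p\text{ odd}}s_p\mathrm{He}_p/\sqrt{p!}$, where $\sum_ps_p^2=1$. Then
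\[
\E[y\mid x]=\sum_{p\text{ odd}}s_p\Big(\sum_vw_vu^p\Big)\frac{\mathrm{He}_p(x)}{\sqrt{p!}}.
\]
The odd moments of the two mixtures agree for $p<2M$, and they differ by at most $5^{-M}$ for larger $p$. So the two laws of $(x,y)$ are within total variation distance $5^{-M}$.

\emph{Regressions.} Take $\iota=1$. Let $\ca V$ contain $\pm Rt$ and $K$ copies of each $\pm Rx_i$. Let $\ca V'$ contain two zeros and $K$ copies of each $\pm Rx_i'$. All moments up to order $2M$ agree. The likelihood ratio of parameter $v$ against parameter $0$ is $\sum_p(vx/\sigma)^p\mathrm{He}_p(y/\sigma)/p!$. Since $\E x^{2p}\le2^pp!$, the squared $L^2$ distance between the likelihood ratios of the two mixtures is at most
\[
\sum_{p>2M}4(R/\sigma)^{2p}\,2^p=4\cdot4^{-M}.
\]
So the total variation distance is at most $2^{-M}$.

In both models, telling the two mixtures apart with probability $2/3$ needs at least $2^M/3=\ell^{\Omega(\sigma/\delta)}$ samples.
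\end{proof}

\subsection{Classifiers with a Consensus}\label{app:cons}

The parameters $A,\Lambda,K,M,b,q$ are those of Section~\ref{sec:signs}.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $t=t_v$ and $\lambda=t/(1-t)$. Then $1/\lambda=(1+\sigma^2/\|v\|^2)(1+\epsilon^2/R^2)-1$. Since $\epsilon\le\|v\|\le R$,
\[
\frac1A\le\frac{\|v\|^2}{A\epsilon^2}\le\lambda\le\frac{R^2}{\epsilon^2}.
\]
Note that $\pi_v=\Pr(\Bin(M,t^s)=r)$.

(i) Let $s\ge1$ be least with $t^s\le1/2$. Since $(1+1/\lambda)^{\lceil\lambda\rceil}\ge2$, we have $s\le\lceil\lambda\rceil$. If $s\ge2$, then $t^s>1/4$. By Chebyshev's inequality, $\Bin(M,t^s)$ is within $M/8$ of its mean with probability at least $1-16/M\ge1/2$. All such values $r$ are admissible, and there are at most $M$ of them.

(ii) If $t^s>7/8$, then $r\le3M/4$ and Hoeffding's inequality give $\pi_v\le e^{-M/32}<e^{-12K}$. So $t^s\le7/8$, and therefore $s/\lambda\ge s\ln(1+1/\lambda)\ge1/8$. If $s\ge2$, this gives $sr\ge M\lambda/64$.

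If $s=1$, then $t=\lambda(1-t)\ge\lambda/8\ge1/(8A)$. By the Chernoff bound, $r\le Mt/2$ would give $\pi_v\le e^{-Mt/8}<e^{-12K}$. So $r\ge M\lambda/16$.

In both cases $sr\ge M\lambda/64\ge1024K\|v\|^2/\epsilon^2$, which gives the bound on $b$.
\end{proof}

Write $m_v=(\mu(u))_{\mu\in\ca M}$. Then $\|m_v\|\le\sqrt\Lambda$ and $\langle a,m_v\rangle\ge\kappa$. In the next two claims, the sketch is fixed and satisfies \eqref{eq:Ferr}, and the pair $(s,r)$ is admissible with $b\ge256$.

\begin{claim}\label{cl:cand}
Suppose $\pi_{v_*}\ge1/(2M)$ for a nonzero $v_*\in\ca V$. With probability at least $25^{-K}/2$, one repetition produces $z$ with $1-\langle z,\bar v_*\rangle^2\le7/b$.
\end{claim}

\begin{proof}
We view $\widehat Y$ both as a tensor and as a matrix, and $\|\cdot\|$ is its Euclidean norm. Its exact counterpart is
\[
Y=\sum_vc_v\,\bar v^{\otimes2q}\otimes m_v,\qquad c_v=w_v\pi_v\langle G,\bar v^{\otimes q}\rangle^2\ge0 .
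\]
Call $v$ \emph{near} if $\langle\bar v,\bar v_*\rangle^{2b}>1/4$ and \emph{far} otherwise. Let $Y^0$ be the part of the sum over near vectors, and let $c^*$ be the largest $c_v$ among them. Pair $Y^0$ with $\bar v^{\otimes2q}\otimes a$ for the maximizing $v$. All terms are nonnegative, so
\begin{equation}\label{eq:Ylow}
\|Y^0\|\ge\kappa c^*.
\end{equation}

\emph{Step 1: $\widehat Y$ is close to $Y^0$.} Let $\ca E$ be the event that $|\langle G_i,\bar v_*^{\otimes b}\rangle|\ge2$ for all $i\in[K]$. It has probability at least $25^{-K}$. On $\ca E$, the number $X=\langle G,\bar v_*^{\otimes q}\rangle^2$ satisfies $1\le X\le2M\ell c^*$.

For a far $v$, the standard Gaussians $\langle G_i,\bar v^{\otimes b}\rangle$ and $\langle G_i,\bar v_*^{\otimes b}\rangle$ have squared correlation at most $1/4$. Given $\ca E$, the square of their ratio thus has mean at most $1/4+1/4$. The $G_i$ remain independent given $\ca E$, so
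\[
\E\big[\|Y-Y^0\|/X\mid\ca E\big]\le\sqrt\Lambda\,2^{-K}.
\]
Since $\E GG^T=I$, we have $\E\|(G\otimes I)^T\psi\|^2=\|\psi\|^2$ for every vector $\psi$. Apply this and the Cauchy--Schwarz inequality to the singular value decomposition of $\widehat F_{\mu,2q}-F_{\mu,2q}$. This gives $\E\|\widehat Y-Y\|\le\Lambda e^{-12K}$, and hence $\E[\|\widehat Y-Y\|\mid\ca E]\le\Lambda2^{-K}$. By Markov's inequality and \eqref{eq:Ylow}, with probability at least $1/2$ given $\ca E$,
\begin{equation}\label{eq:Yerr}
\|\widehat Y-Y^0\|\le4\Lambda2^{-K}X\le8M\Lambda^22^{-K}\|Y^0\|\le\frac{\|Y^0\|}{10\sqrt b}.
\end{equation}
The last step uses $b\le M\Lambda$ and $2^K\ge(M\Lambda)^4$.

\emph{Step 2: $Y^0$ points along $\bar v_*$.} Let $Q=I-\bar v_*\bar v_*^T$, and let $Q_j$ apply $Q$ to the $j$th of the $2q$ tensor indices. These are commuting projections. Let $\Pi$ project onto the eigenspaces of $\sum_jQ_j$ with eigenvalue greater than $8K$. A near $v$ has $\|Q\bar v\|^2\le(\ln4)/b\le1.5/b$, so
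\[
\|\Pi\bar v^{\otimes2q}\|^2=\Pr\big(\Bin(2q,\|Q\bar v\|^2)>8K\big)\le2^{-8K}e^{3K}\le4^{-K}.
\]
By \eqref{eq:Ylow}, $\|\Pi Y^0\|\le\ell\sqrt\Lambda\,2^{-K}c^*\le\Lambda^22^{-K}\|Y^0\|\le\|Y^0\|/(10\sqrt b)$. The tensor $Y^0$ is symmetric in its $2q$ indices, so
\[
\|Q_1Y^0\|^2=\frac1{2q}\Big\langle Y^0,\sum_jQ_jY^0\Big\rangle\le\frac{8K}{2q}\|Y^0\|^2+\|\Pi Y^0\|^2\le\frac{4.01}b\|Y^0\|^2 .
\]

\emph{Step 3: the singular vector.} With \eqref{eq:Yerr}, Step 2 gives $\|Q_1\widehat Y\|^2\le(6/b)\|\widehat Y\|^2$. The top singular value $s_1$ of $\widehat Y$ then satisfies
\[
s_1^2\ge\|\bar v_*^T\widehat Y\|^2\ge(1-6/b)\|\widehat Y\|^2
\qquad\text{and}\qquad
s_1\|Qz\|\le\|Q_1\widehat Y\|.
\]
Hence $\|Qz\|^2\le6/(b-6)\le7/b$.
\end{proof}

\begin{claim}\label{cl:test}
Every output $\epsilon$-matches some $v\in\ca V$. A vector $z$ as in Claim~\ref{cl:cand} passes the test, and its output $\epsilon$-matches $v_*$.
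\end{claim}

\begin{proof}
First suppose that a nonzero $v\in\ca V$ satisfies
\begin{equation}\label{eq:good}
\pi_v\ge e^{-12K}\qquad\text{and}\qquad1-\langle z,\bar v\rangle^2\le12/b .
\end{equation}
By Lemma~\ref{lem:filter}(ii), $\min_\pm\|z\pm\bar v\|\le5/\sqrt b\le\epsilon/(3\|v\|)$. The nonzero entries of $\bar v$ have magnitude at least $\delta/\|v\|\ge15/\sqrt b$. So thresholding removes exactly the entries of $z$ outside $\supp(v)$, which does not increase the distance. The result $\epsilon$-matches $v$.

By \eqref{eq:Ferr}, the tested vector is within $\sqrt\Lambda e^{-12K}\le e^{-11K}$ of
\[
T=\sum_vw_v\pi_v\langle z,\bar v\rangle^{2q}m_v .
\]
If $z$ passes, then $\|T\|\ge e^{-11K}$. So some $v$ has $\pi_v\langle z,\bar v\rangle^{2Kb}\ge e^{-12K}$, which implies \eqref{eq:good}.

If $z$ is as in Claim~\ref{cl:cand}, then
\[
\|T\|\ge\langle a,T\rangle\ge\frac{\kappa}{2M\ell}(1-7/b)^{Kb}\ge\frac{e^{-8K}}{2M\Lambda}\ge e^{-9K}.
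\]
So $z$ passes, and \eqref{eq:good} holds with $v=v_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By Lemmas~\ref{lem:union} and~\ref{lem:sketch}, the first step succeeds with probability $1-2\gamma/3$. It stays within the stated bounds because $L$ and $1/\eta$ are $\Lambda^{O(A)}$. By Lemma~\ref{lem:filter}, each nonzero $v$ has an admissible pair with $\pi_v\ge1/(2M)$ and $b\ge256$. By the two claims, $v$ is then matched except with probability $\gamma/(3\ell)$, and no unmatched vector is ever output.

There are $\Lambda^{O(1)}\log\gamma^{-1}$ repetitions, and it remains to implement one in polynomial time. The algorithm uses $G$ only through the short vector $\Phi_qG$, which we sample block by block. Given $\phi=\Phi_{(i-1)b}(G_1\otimes\dots\otimes G_{i-1})$, the next such vector is a centered Gaussian. Its covariance is obtained from $\phi\phi^T$ by the next $b$ steps of \eqref{eq:rec} with $B_j=I$.

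Now write $\widehat F_{\mu,2q}=\Phi_{2q}^TZ_\mu\Phi_{2q}$ and $\Psi=\Phi_{2q}(G\otimes I)$, so that $\widehat Y_\mu=\Psi^TZ_\mu\Psi$. For any $d\times d$ matrix $B$,
\[
\tr(\widehat Y\widehat Y^TB)=\sum_\mu\tr\big(Z_\mu\,\Psi\Psi^T\,Z_\mu^T\,\Psi(B\otimes I)\Psi^T\big).
\]
The matrices $\Psi\Psi^T$ and $\Psi(B\otimes I)\Psi^T$ are computed by steps $q+1,\dots,2q$ of \eqref{eq:rec}, started from $(\Phi_qG)(\Phi_qG)^T$. This gives the $d\times d$ matrix $\widehat Y\widehat Y^T$, and hence $z$. The test is \eqref{eq:rec} with $B_j=zz^T$.
\end{proof}

\subsection{Classifiers without a Consensus of Low Degree}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}, part 1]
Take two mixtures in the class, with regression functions $f(x)=\E[y\mid x]$ and $f'$. Form their matrices $\rho_{i,q}$ and $\rho'_{i,q}$ over all $n$ coordinates. By \eqref{eq:S} below and the Cauchy--Schwarz inequality, their moment tensors $\sum_vw_vu^{\otimes p}$ of odd order $p$ differ in norm by at most $2p\|f-f'\|_{L^2}$. The matrix $\rho_{i,q}-\rho'_{i,q}$ is a slice of this difference for $p=2q+1$, and it has rank at most $2\ell$. So for $q\le L$,
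\[
\|\rho_{i,q}-\rho'_{i,q}\|_*\le2\sqrt{2\ell}\,(2L+1)\|f-f'\|_{L^2}.
\]
By Lemma~\ref{lem:count}, there is $\zeta=N^{-O(1)}$ such that $\|f-f'\|_{L^2}\le\zeta$ forces all the integers $\cnt(i,\ca C)$ of the two mixtures to agree. By M\"obius inversion in $\ca C$, the sums $\sum_{v:\supp(v)=\ca S}\sgn(v_i)$ then agree for all $\ca S$ and $i\in\ca S$. Since supports are distinct, such a sum is nonzero exactly when $\ca S$ is a support. So the two mixtures have the same multi-set of supports.

The quantity $\|f-f'\|_{L^2}^2$ is at most four times the total variation distance. It therefore suffices to find a member of the class within distance $\zeta^2/4$ of the truth. Two nonzero vectors $v,v'$, given the same $x$ and $\nu$, produce different labels with probability $1/\pi$ times the angle between $(v,\sigma)$ and $(v',\sigma)$. This is $O(\|v-v'\|/\delta)$. Enumerate the supports and take a net for each choice. This gives a subset of the class that covers it to distance $\zeta^2/16$, and the logarithm of its size is $O(\ell k\log(2nR/(\delta\zeta)))$. Fact~\ref{fact:select} completes the proof.
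\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}, part 2]
Group the coordinates into $\lfloor n/2\rfloor$ pairs $\{(i,0),(i,1)\}$. For a set $\ca S$ of $r$ pairs, take the $2^r$ vectors
\[
v_\omega=(-1)^{\sum_i\omega_i}\sum_{i\in\ca S}\mathbf e_{(i,\omega_i)},\qquad\omega\in\{0,1\}^{\ca S}.
\]
Their supports are distinct and determine $\ca S$. Since $r$ is odd, the polynomial $2^{-r/2}\prod_{i\in\ca S}(u_{(i,0)}-u_{(i,1)})$ is odd and equals $(2r+2\sigma^2)^{-r/2}$ on each of them.

Swapping the two coordinates of pair $i$ negates the regression function $f_{\ca S}$ if $i\in\ca S$, and preserves it otherwise. So the functions $f_{\ca S}$ are orthogonal, and they have norm at most one. Write a query as $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. By Bessel's inequality, the answer $\E\psi_0$ is valid for all but $\xi^{-2}$ sets $\ca S$. Let the oracle give this answer whenever it is valid. For a uniformly random $\ca S$, an algorithm with $m$ queries then succeeds with probability at most $(m\xi^{-2}+1)/\binom{\lfloor n/2\rfloor}r$.
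\end{proof}

\section{Missing Proofs from Sections 1 and \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In case 1, let $a_i=\pm1/\sqrt d$ on $\ca U$, with the sign of coordinate $i$. In case 2, let $a_i=\pm1/\sqrt\ell$ on one private coordinate of each vector, with the sign of that entry. In case 3, the system $\langle a,u\rangle=1$ has a solution of norm at most $\sqrt\ell/s$, which we rescale.

In case 4, $\|u+u'\|\ge\tau$ for all nonzero $v,v'\in\ca V$. So $Q(z)=\prod_v\|z_{\ca U}+u_{\ca U}\|^2$ satisfies $Q(u)\ge\tau^{2\ell}$ and $Q(-u)=0$. The magnitudes of the coefficients of each factor sum to at most $4d\le4\ell/\tau^2$. Take $P(z)=\frac12(Q(z)-Q(-z))(\tau^2/4\ell)^\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Let $J=p^2$. Given a sample, draw independent standard Gaussians $g_1,\dots,g_J\in\R^{\ca I}$ and set
\[
\xi_j=\frac{x_{\ca I}}{\sqrt J}+g_j-\frac1J\sum_{l}g_l,\qquad
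S=\binom Jp^{-1/2}\sum_{j_1<\dots<j_p}\xi_{j_1}\otimes\dots\otimes\xi_{j_p}.
\]
Computing covariances shows that the $\xi_j$ are independent standard Gaussians. We claim that for every tensor $T$,
\begin{equation}\label{eq:S}
\E\langle T,S\rangle^2=\|T\|^2,\qquad\E[yS]=b_p\sum_vw_vu_{\ca I}^{\otimes p},\qquad|b_p|\ge\frac1{2p},
\end{equation}
where $b_p$ is an explicit constant.

The first identity holds because the terms of $S$ are uncorrelated and each has identity covariance.

For the second, a component $v=0$ contributes nothing, so fix $v\ne0$. Then $y=\sign(g)$ for the standard Gaussian $g=(\langle v,x\rangle+\nu)/\sqrt{\|v\|^2+\sigma^2}$, and $\E[g\xi_j]=u_{\ca I}/\sqrt J$. Reweighting by $e^{tg-t^2/2}$ shifts each $\xi_j$ by $tu_{\ca I}/\sqrt J$ and keeps them independent. Hence
\[
\E\big[e^{tg-t^2/2}\,\xi_{j_1}\otimes\dots\otimes\xi_{j_p}\big]=t^pJ^{-p/2}u_{\ca I}^{\otimes p}.
\]
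Comparing powers of $t$ gives $\E[\xi_{j_1}\otimes\dots\otimes\xi_{j_p}\mid g]=\mathrm{He}_p(g)J^{-p/2}u_{\ca I}^{\otimes p}$. So the identity holds with $b_p=\binom Jp^{1/2}J^{-p/2}\,\E[\sign(g)\mathrm{He}_p(g)]$.

Integration by parts gives $\E[\sign(g)\mathrm{He}_p(g)]=\sqrt{2/\pi}\,\mathrm{He}_{p-1}(0)$, and $|\mathrm{He}_{p-1}(0)|=(p-2)!!$. Therefore
\[
b_p^2=\frac2{\pi p}\cdot\frac{(p-2)!!}{(p-1)!!}\prod_{i<p}\Big(1-\frac iJ\Big)\ge\frac2{\pi p}\cdot\frac1p\cdot\frac12\ge\frac1{4p^2}.
\]

By \eqref{eq:S}, $y\langle T,S\rangle/b_p$ is an unbiased estimator with second moment at most $4p^2$, and Fact~\ref{fact:mom} applies. To evaluate it, set $V_{j,0}=1$, $V_{0,i}=0$ for $i\ge1$, and $V_{j,i}=V_{j-1,i}+A_i(\xi_j)V_{j-1,i-1}$. Then $V_{J,p}=\binom Jp^{1/2}\langle T,S\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
For $i\in[n]$ and each monomial $\mu$ of odd degree at most $D$ in $n$ variables, consider $\sum_vw_v\mu(u)u_i^2$. These numbers all vanish if $i\notin\ca U$. If $i\in\ca U$, their combination with coefficients $a_\mu$ is at least $\kappa\tau^2/\ell$, and at most $(2\ell/\tau^2)^D$ of them are nonzero. So one of them has magnitude at least $(\kappa\tau^2/\ell)(2\ell/\tau^2)^{-D/2}$. Estimate all of these numbers, at most $n(n+1)^D$ in total, to a third of this value by Lemma~\ref{lem:train}. Each involves at most $D+1$ coordinates.
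\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The rows of $\Phi_{q-1}\otimes I$ are orthonormal trains of width at most $\ell$. So each entry of $H_\mu$ equals $\sum_vw_v\langle T,u^{\otimes p}\rangle$ for a known unit train $T$ of odd order $p=2q+\deg\mu$. By Lemma~\ref{lem:train} and a union bound, all estimates have the required accuracy with probability $1-\gamma$, within the stated cost.

Let $z_v=(\Phi_{q-1}u^{\otimes(q-1)})\otimes u$ and $Q=I-U_qU_q^T$. Then $H_\mu=\sum_vw_v\mu(u)z_vz_v^T$. All columns of $H$ lie in the span of the $z_v$, so $H$ has rank at most $\ell$. Hence $\|Q\widehat H\|_{\rm op}\le\eta_0$ and $\|QH\|_{\rm op}\le2\eta_0$. Since $\|a\|\le1$,
\[
\Big\|\sum_vw_vP(u)\,(Qz_v)(Qz_v)^T\Big\|_{\rm op}=\|QH(a\otimes I)Q\|_{\rm op}\le2\eta_0 .
\]
Every term of the sum is positive semidefinite, so $\|Qz_v\|^2\le2\ell\eta_0/\kappa$ for every $v$. The polynomial $P$ enters only here, in the analysis.

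Let $\Pi_q=\Phi_q^T\Phi_q$, an orthogonal projection, and let $\Delta_q=\|(I-\Pi_q)u^{\otimes q}\|^2=\|u\|^{2q}-\|\Phi_qu^{\otimes q}\|^2$. Then $\Delta_0=0$ and $\Delta_q=\|u\|^2\Delta_{q-1}+\|Qz_v\|^2$. So $\Delta_q\le2L\ell\eta_0/\kappa=\eta^2/16$. It follows that
\[
\|(uu^T)^{\otimes q}-\Pi_q(uu^T)^{\otimes q}\Pi_q\|_*\le2\sqrt{\Delta_q}\le\eta/2 .
\]
Since $\sum_vw_v|\mu(u)|\le1$, we get $\|\rho_{\mu,q}-\Pi_q\rho_{\mu,q}\Pi_q\|_*\le\eta/2$. Finally,
\[
\|\widehat\rho_{\mu,q}-\Pi_q\rho_{\mu,q}\Pi_q\|_*=\|U_q^T(\widehat H_\mu-H_\mu)U_q\|_*\le\sqrt\ell\,\eta_0\le\eta/2 .\qedhere
\]
\end{proof}

\section{Technical Lemmas}\label{app:facts}

\begin{fact}[Median of means; see \cite{MP}]\label{fact:mom}
If $\E X^2\le s^2$ and $\eta\le s$, then $\E X$ can be estimated to within $\eta$, with probability $1-\gamma$, from $O(s^2\eta^{-2}\log\gamma^{-1})$ independent copies of $X$.
\end{fact}

\begin{fact}[{\cite[Lemma 25]{GSLW}}]\label{fact:sign}
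For $0<t_0\le1$ and $0<\eta<1/2$, there is an efficiently computable odd polynomial $g$ of degree $h=O(t_0^{-1}\log\eta^{-1})$ with $|g|\le1$ on $[-1,1]$ and $g\ge1-\eta$ on $[t_0,1]$. Its Chebyshev coefficients are then at most $2$ in magnitude, so the magnitudes of its monomial coefficients sum to $2^{O(h)}$.
\end{fact}

\begin{fact}[\cite{Riv}]\label{fact:cheb}
Let $g$ have degree less than $M$, let $\|g\|_\infty=\max_{[-1,1]}|g|$, and let $c_i=\cos\frac{(2i-1)\pi}{2M}$. Then $\|g'\|_\infty\le M^2\|g\|_\infty$ and $\|g\|_\infty\le2M\max_{i\in[M]}|g(c_i)|$. For $|x|\ge1$, we have $|g(x)|\le(|x|+\sqrt{x^2-1})^M\|g\|_\infty$.
\end{fact}

\begin{fact}[{Minimum distance estimation \cite[Chapter 6]{DL}}]\label{fact:select}
Suppose a finite family $\ca F$ contains a distribution within total variation distance $\zeta$ of the truth. From $O(\zeta^{-2}\log(|\ca F|/\gamma))$ samples, with probability $1-\gamma$, one can select a member of $\ca F$ within distance $4\zeta$ of the truth.
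\end{fact}

\end{document}
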